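# An Exact Threshold for Multicast Topology Inference Under Spatially Correlated Link Delays

Claude

*Autonomous unpublished manuscript*

***Abstract*—Delay covariance tomography assumes that delays on different links are independent. We determine how far this assumption can fail before the multicast topology ceases to be identifiable. We consider lossless probes, and call the link delays $\kappa$-dependent if their covariance matrix lies between a diagonal matrix of nominal variances and $\kappa$ times that matrix. For each tree with positive nominal variances we give a number $K$, in closed form in terms of effective resistances, such that the threshold is exactly $\kappa=\sqrt K$. Below it, an algorithm based on semidefinite programming recovers the tree from the end-to-end covariances; nonbinary trees also require a suitable pruning parameter. At the threshold, a network on the given tree and one with another topology can have identical end-to-end delay distributions. For nominal variances in $[r_{\min},r_{\max}]$ we prove the sharp bound $K>1+r_{\min}/(2r_{\max})$, independent of the size of the tree. In contrast, grouping receivers by maximal covariance can fail for $\kappa$ arbitrarily close to 1, even with equal nominal variances.**

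***Index Terms*—Effective resistance, identifiability, multicast, packet delay, spatial correlation, topology discovery.**

## I. Introduction

### A. Background and Motivation

When link delays are independent, the covariance of the delays seen by two multicast receivers is the delay variance on their shared path. Duffield and Lo Presti [9] used this identity to estimate link delay variances and to reconstruct the logical multicast tree.

Links that carry common traffic do not have independent delays, and the resulting bias does not diminish as more probes are sent. In the large network simulated in [9], the full topology was never recovered. Two causes were identified there: spatial correlation and the wide spread of link variances. It is also observed in [9, Sec. V-C] that inference remains correct if correlation leaves the ordering of the covariances unchanged.

This leaves a quantitative question. *How much spatial correlation, of unknown form, can a given tree tolerate?* One might expect the tolerance to vanish in large networks, since a receiver covariance collects an error from every pair of links on two long paths. We show that this can happen for the usual grouping rule. For the inference problem itself it does not happen, provided the spread of variances is bounded.

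### B. Contribution

Section II measures dependence by one number $\kappa\ge1$, with no assumption about which links are correlated. Probes are assumed lossless and delays have finite variance. Our results are as follows.

1. Section III computes the exact distance $K$ from a delay-variance tree to the nearest tree that omits one of its links. Distance means the relative condition number of the two covariance matrices. The minimum ranges over all such topologies and all link variances, yet it is given by a formula involving one link and four resistances.
2. Section IV gives an algorithm that recovers the tree from its end-to-end covariances whenever $\kappa<\sqrt K$. It needs no parameter for binary trees. For general trees it needs a parameter in $[\kappa,K/\kappa)$.
3. Section V bounds $K$ uniformly over trees with a given spread of variances. For example, a tree of any size with equal link variances is recoverable if each link's absolute correlations with the other links sum to at most $0.1$.
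4. Section VI shows that $\sqrt K$ cannot be improved on any tree, even by methods that use the whole delay distribution. It also shows that maximal-covariance grouping can fail at $\kappa=1+O(N^{-1/2})$ with $N$ receivers and equal nominal variances.

The main difficulty is to exclude rearrangements that bring distant parts of the tree together. From such a rearrangement we extract an electrical potential. Cutting the potential into layers shows that some rearrangement at a single link costs no more. Section VII concludes, and the proofs are in the Appendix.

### C. Implementation Requirements and Applications

The algorithm uses only the covariance matrix of end-to-end delays, so constant clock offsets are immaterial. It solves $O(N^2)$ semidefinite programs of polynomial size. Its input must be nonsingular, which for a sample covariance requires more than $N$ probes. We optimize the tolerance to correlation, and make no optimality claim for running time or number of probes.

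The results also apply to Brownian motion models of trait evolution [10], which have the same covariance structure, and to resistor networks. Gernandt and Rohleder [12] showed that a resistor tree is determined by its exact Dirichlet-to-Neumann map. That map is dual to the covariance form used here, and duality preserves relative condition numbers. Theorem 1 therefore gives the sharp stability radius for the topology in their problem.

### D. Related Work

The closest guarantees concern entrywise errors. Atteson [2] proved that neighbor joining recovers a binary tree if every pairwise distance has error below half the shortest link length, and that one half is optimal. Ni and Tatikonda [16] obtained the same radius for rooted neighbor joining in network tomography. Bhamidi, Rajagopal and Roch [3] need accuracy only on short paths, and recover the tree from polylogarithmically many probes when link delays are independent and bounded, with variances bounded below. Section V shows that a guarantee based only on the relative accuracy of pairwise distances cannot give a tolerance independent of $N$.

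Bowden and Veitch [4] established topology identifiability for certain structured classes of spatially dependent loss processes. Inference on a known topology with dependent links is studied in [8] and [13]. Here the topology is unknown and the pattern of correlation is arbitrary. We know of no earlier exact threshold in this setting.

Several of our tools are established. The constraints in our algorithm are four-point conditions [5]. Fitting tree-structured covariances by mathematical programming appears in [6], and agglomeration by a spectral score, in a different model, in [14]. The receiver averages in our proofs go back to Felsenstein [10] and are closely related to the local aggregators of [9]. For their electrical interpretation see [1], [15].

## II. Delay Trees With Dependent Links

### A. Tree Model

We follow the notation of [9]. The logical tree $\mathcal T=(V,L)$ has a root $0$ with one child, and a set $R$ of $N$ receivers at its leaves. The **terminals** are $\Omega=R\cup\{0\}$. Every other node is a **branch node** and has at least two children. Link $k$ joins node $k$ to its parent $f(k)$, and $R(k)$ is the set of receivers at or below $k$.

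A link is **internal** if both its ends are branch nodes. We assume that the set $W$ of internal links is nonempty. Another tree on the same terminals **omits** link $k$ if none of its nodes has receiver set $R(k)$. If $\mathcal T$ is binary, every other topology omits a link of $\mathcal T$.

A **delay-variance tree** $(\mathcal T,r)$ assigns a nominal variance $r_k>0$ to each link.

### B. Dependence Model

Let $D_k$ be the delay on link $k$ and $X_i$ the total delay from the root to $i$, with $X_0=0$.

*Definition 1:* The link delays are **$\kappa$-dependent on $(\mathcal T,r)$** if

$$\sum_k r_ky_k^2\le \mathrm{Var}\Big(\sum_k y_kD_k\Big)\le\kappa\sum_k r_ky_k^2\qquad\text{for all }y\in\mathbb R^L.\tag{1}$$

For example, each delay may be an independent component of variance $r_k$ plus a component due to shared traffic, independent of the former. Then (1) says that the covariance matrix of the shared components is at most $(\kappa-1)\,\mathrm{diag}(r)$.

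Condition (1) also holds whenever the link correlation matrix has condition number at most $\kappa$, with $r$ proportional to the actual link variances. In general, actual and nominal variances may differ by a factor of up to $\kappa$. All our sharpness statements refer to Definition 1.

### C. Covariance Forms

A **contrast** is a vector $x\in\mathbb R^\Omega$ whose entries sum to zero. Write $x(A)=\sum_{i\in A}x_i$, and let $e_i$ be the unit vector at terminal $i$. The observed form and the tree form are the bilinear forms on contrasts

$$s(x,y)=\mathrm{Cov}(x\cdot X,\;y\cdot X),\qquad q(x,y)=\sum_k r_k\,x(R(k))\,y(R(k)).\tag{2}$$

Knowing $s$ is the same as knowing the receiver covariance matrix. We write $q(x)=q(x,x)$ and use $\preceq$ for the order on quadratic forms. Thus (1) implies $q\preceq s\preceq\kappa q$.

For positive definite forms, set

$$\mathrm{cond}(p,p')=\max_{x\ne0}\frac{p(x)}{p'(x)}\cdot\max_{x\ne0}\frac{p'(x)}{p(x)}.$$

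Set it to $\infty$ if either form is not positive definite. Its logarithm is Hilbert's projective metric. It is unchanged by rescaling either form, and

$$\mathrm{cond}(p,p'')\le\mathrm{cond}(p,p')\,\mathrm{cond}(p',p'').\tag{3}$$

## III. Distance to the Nearest Incorrect Tree

### A. Branch Resistances

Regard link $k$ as a resistor of resistance $r_k$ and ignore link directions. A **branch** at a branch node $v$ consists of one link at $v$ and everything beyond it. Its resistance is the effective resistance within the branch between $v$ and the branch's terminals, wired together. The branch towards the root is treated like any other. We write $a\|b=ab/(a+b)$.

Fix $k\in W$ and abbreviate $r=r_k$. At one end of link $k$, consider the branches that do not contain it. Let $a$ be the largest of their resistances, and $b$ the parallel resistance of the remaining ones. Define $c$ and $d$ in the same way at the other end. Put

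$$P=\sqrt{r+a+c},\qquad Q=\sqrt{r+b+d}.$$

Suppose that

$$(aQ-bP)(cQ-dP)\ge0\tag{4}$$

holds, either as written or after exchanging $c$ and $d$ throughout. Then set $\omega_k=PQ$ for that labeling. (If both labelings qualify, they give the same value.) Otherwise set

$$\omega_k=\max\{\eta(a,b,c\|d),\ \eta(c,d,a\|b)\},\qquad \eta(a,b,z)=z+\sqrt{(r+a+z)(r+b+z)}.\tag{5}$$

In either case $\omega_k>r_k$. Define

$$K_k=\frac{\omega_k+r_k}{\omega_k-r_k},\qquad K=\min_{k\in W}K_k.\tag{6}$$

These numbers do not change if all variances are multiplied by a constant.

### B. The Exact Distance

*Theorem 1:* Let $(\mathcal T,r)$ be a delay-variance tree with form $q$.

(i) If $q'$ is the form of a tree with nonnegative link variances that omits a link of $\mathcal T$, then $\mathrm{cond}(q,q')\ge K$.

(ii) For each $k\in W$ there is a delay-variance tree omitting link $k$ whose form satisfies $q/K_k\preceq q'\preceq q$.

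In particular, the bound in (i) is attained.

When $a=b=c=d$, formula (6) gives $K_k=1+r_k/a$, which is the cost of contracting link $k$. Contraction need not be the cheapest change. Suppose $r_k=1$ and each end has two further branches, of resistances $1$ and $\Lambda\ge1$. Contraction costs more than $3/2$, whereas $\omega_k=\sqrt{6\Lambda+3}$, so that $K_k\to1$ as $\Lambda\to\infty$. The tree constructed in (ii) then joins the two long branches, as in the long-branch attraction of phylogenetics [11].

## IV. Topology Inference Under Spatial Correlation

### A. Deterministic Reconstruction

For disjoint nonempty $A,B\subset R$, let $\mathcal C(A,B)$ be the cone of symmetric bilinear forms $p$ such that

$$p(e_i-e_u,\,e_j-e_w)=p(e_j-e_u,\,e_i-e_w)\ge0\tag{7}$$

for all $u\in A$, $w\in B$ and $i,j\in\Omega\setminus(A\cup B)$. A tree form satisfies (7) when $A$ and $B$ are the receiver sets of siblings. Indeed, both sides then equal the total variance of the links shared by the paths from the siblings' parent to $i$ and to $j$.

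Given a positive definite input form $\widehat s$, define the score

$$\chi(A,B)=\inf_{p\in\mathcal C(A,B)}\mathrm{cond}(\widehat s,p).$$

Its reciprocal is the value of the semidefinite program

$$\max\{\theta:\ \theta\widehat s\preceq p\preceq\widehat s,\ \ p\in\mathcal C(A,B)\}.$$

The **Robust Delay-Variance Tree** algorithm $\mathrm{RDT}(\gamma)$ has two stages.

1. *Grouping.* Partition $R$ into singletons. While at least two blocks remain, merge a pair $A,B$ of minimal score and give them a common parent. Join the last parent to the root, obtaining a binary tree $\widehat{\mathcal T}$.
2. *Pruning.* For each internal link of $\widehat{\mathcal T}$, minimize $\mathrm{cond}(\widehat s,p)$ over the tree forms $p$ on $\widehat{\mathcal T}$ with variance zero on that link and nonnegative variances elsewhere. Then contract all links for which the minimum is at most $\gamma$.

Each pruning step is also a semidefinite program. A score depends only on its two blocks, so $O(N^2)$ programs suffice in total. Each has an $N\times N$ matrix variable and $O(N^4)$ linear constraints.

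*Theorem 2:* Suppose $\mathrm{cond}(\widehat s,q)\le\kappa<\sqrt K$.

(i) The grouping stage omits no link of $\mathcal T$. If $\mathcal T$ is binary, it returns $\mathcal T$.

(ii) If $\kappa\le\gamma<K/\kappa$, then $\mathrm{RDT}(\gamma)$ returns $\mathcal T$.

In particular, the theorem applies to the exact covariances of $\kappa$-dependent delays with $\kappa<\sqrt K$. Its proof separates the reciprocal scores of correct and incorrect merges by $1/\kappa-\kappa/K$. For grouping it therefore suffices to solve the programs with error less than half this gap.

### B. Inference From Measured Delays

Now let $\widehat s$ be the sample covariance form of $n$ probes.

*Theorem 3:* Let the link delays of each probe be $\kappa$-dependent on $(\mathcal T,r)$, and let $\kappa<\gamma\le\sqrt K$.

(i) If the sequence of end-to-end delay vectors is stationary and ergodic, then almost surely $\mathrm{RDT}(\gamma)$ returns $\mathcal T$ for all sufficiently large $n$.

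(ii) Suppose these vectors are independent, identically distributed and Gaussian. Put $\varepsilon=(\sqrt\gamma-\sqrt\kappa)/(\sqrt\gamma+\sqrt\kappa)$. If $\varepsilon\sqrt{n-1}>\sqrt N$, the probability of misclassification is at most

$$2\exp\Big(-\tfrac12\big(\varepsilon\sqrt{n-1}-\sqrt N\big)^2\Big).$$

## V. Tolerance of Large Topologies

Path variances grow with the depth of a tree. Branch resistances do not, because paths combine in parallel at every branch node.

*Theorem 4:* Suppose $r_{\min}\le r_k\le r_{\max}$ for every link.

(i) $K>1+r_{\min}/(2r_{\max})$. The right side is the infimum of $K$ over binary trees satisfying these bounds.

(ii) Let $s$ arise from $\kappa$-dependent delays on $(\mathcal T,r)$, and let $\gamma\ge\kappa$. There are variances $\widehat r$ on $\mathcal T$ whose form satisfies $\widehat q\preceq s\preceq\gamma\widehat q$. Any such choice satisfies $|\widehat r_k-r_k|\le5(\gamma-1)r_{\max}$ on every link.

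Thus the single choice $\gamma=\sqrt{1+r_{\min}/(2r_{\max})}$ recovers every tree in this class from exact covariances, for every $\kappa\le\gamma$. When the actual link variances are equal, it suffices that the link correlation matrix differ from the identity by at most

$$\frac{\sqrt3-\sqrt2}{\sqrt3+\sqrt2}=5-2\sqrt6\approx0.101$$

in spectral norm. Bounding the spectral norm by the largest absolute row sum gives the example in Section I-B.

Pairwise error bounds cannot give such a result. Take unit variances and a central link whose four adjoining branches each consist of a link followed by a perfect binary tree of depth $g$. Declare one terminal to be the root. Contracting the central link changes each distance $q(e_i-e_j)$ by a factor of at most $1+1/(2g+2)$. Relative errors of order $1/\log N$ in these distances therefore suffice to confuse two topologies, although $K>3/2$.

## VI. Topology Misclassification

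### A. Failure of Every Method at the Threshold

*Theorem 5:* Let $(\mathcal T,r)$ be a delay-variance tree, let $k\in W$, and let $\kappa,\kappa'\ge1$ satisfy $\kappa\kappa'\ge K_k$. There is a delay-variance tree $(\mathcal T',r')$ omitting link $k$, and there are bounded nonnegative link delays on both trees, such that:

1. the delays on $(\mathcal T,r)$ are $\kappa$-dependent;
2. the delays on $(\mathcal T',r')$ are $\kappa'$-dependent, and are independent if $\kappa'=1$;
3. the two end-to-end delay vectors have the same distribution.

Choose $k$ with $K_k=K$. Taking $\kappa=\kappa'=\sqrt K$ gives two networks that no number of independent probes can distinguish. The threshold of Theorem 2 is thus exact for every tree. Taking $\kappa'=\gamma$ shows in the same sense that the condition $\kappa\gamma<K$ is exact. Finally, Theorem 1 and the case $\kappa'=1$ show that $K$ is the least dependence at which $(\mathcal T,r)$ can exactly imitate an independent network that omits one of its links.

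### B. Failure of Maximal-Covariance Grouping

The classifiers of [9] and rooted neighbor joining [16] begin by grouping the two receivers of largest covariance. This step can be wrong far below the threshold.

*Theorem 6:* For every $g\ge1$ there is a binary tree with $g+3$ receivers and $r\equiv1$, carrying $(1+3/\sqrt g)$-dependent delays, in which the unique pair of distinct receivers of largest covariance is not a sibling pair.

For large $g$, Theorems 2 and 4 show that the grouping stage of RDT recovers these trees from the same covariances.

## VII. Conclusion

Under Definition 1, the spatial dependence that a multicast tree can tolerate is exactly $\sqrt K$. It is determined by comparing each internal link with the resistances of the adjoining branches, and it does not vanish with the size of the tree when the spread of variances is bounded. A sequence of semidefinite programs attains it.

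We have not treated packet loss. We also leave open whether the same threshold can be reached with a number of probes sublinear in the number of receivers.

## Appendix: Proofs of Theorems

### Electrical Preliminaries

A **potential** is a vector $\phi\in\mathbb R^\Omega$. It acts on contrasts by $\phi(x)=\sum_i\phi_ix_i$. Its energy is

$$\mathcal E(\phi)=\min\sum_k\frac{(\phi_k-\phi_{f(k)})^2}{r_k}=\max_{x\ne0}\frac{\phi(x)^2}{q(x)},\tag{8}$$

where the minimum is over extensions of $\phi$ to $V$. The second equality is the usual duality between potentials and flows [15, Ch. 2]. It follows by applying Cauchy–Schwarz to $\phi(x)=\sum_k(\phi_k-\phi_{f(k)})x(R(k))$, with equality for the terminal currents of the minimizing extension.

A **bundle** at $v$ is a nonempty union of branches at $v$. We identify it with its set of terminals $A$. Let $\rho_A$ be its resistance. Let $\mu_A$ be the probability vector on $A$ according to which a unit current from $v$ exits when $A$ is wired together.

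Suppose link-disjoint bundles $A_i$ partition $\Omega$. Replacing each by one link of resistance $\rho_{A_i}$ gives a **reduced tree**, with form $\bar q$. For a contrast $x$, put $\bar x_i=x(A_i)$ and $z_i=x|_{A_i}-\bar x_i\mu_{A_i}$. Then

$$q(x)=\bar q(\bar x)+\sum_i q(z_i).\tag{9}$$

Indeed, the unit current in $A_i$ has least energy among unit flows from the base to $A_i$, so it is orthogonal to the flow defined by $z_i$. By (8) and (9), a potential that is constant on each $A_i$ has the same energy in the original and reduced trees.

A **quartet at** $k\in W$ divides the other branches at one end of link $k$ into two bundles $A_1,A_2$, and those at the other end into $A_3,A_4$. Write $\rho_1,\dots,\rho_4$ for their resistances. For a potential with constant values $\phi_1,\dots,\phi_4$ on these bundles, set

$$F_1=(\phi_3-\phi_1)(\phi_4-\phi_2),\qquad F_2=(\phi_4-\phi_1)(\phi_3-\phi_2),\qquad F=\min\{F_1,F_2\}.$$

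Let $\lambda_k$ be the maximum of $F/\mathcal E$ over all quartets at $k$ and all such nonconstant potentials. It is positive, as the values $(0,0,1,1)$ show. With $\tau_k=r_k/\lambda_k$, every such potential satisfies

$$\mathcal E(\phi)\ge\tau_kF(\phi)/r_k.\tag{10}$$

*Lemma 1:* (i) There is a maximizing quartet and potential with $\phi_1\le\phi_2<\phi_3\le\phi_4$ for which, writing $\alpha=\phi_2-\phi_1$, $\delta=\phi_3-\phi_2$, $\beta=\phi_4-\phi_3$ and $h=\alpha+\delta+\beta$,

$$h\delta=r_k,\qquad\mathcal E(\phi)=\tau_k,\qquad\alpha h\le\tau_k\rho_1/2,\qquad\beta h\le\tau_k\rho_4/2.$$

(ii) $\lambda_k=(r_k+\omega_k)/2$, and hence $\tau_k=1-1/K_k$. Moreover $\omega_k\le PQ$ for either labeling.

*Proof:* (i) At a maximizer, $F_1$ and $F_2$ are positive. In each product the two factors sum to $\phi_3+\phi_4-\phi_1-\phi_2$, so all four factors have the same sign. Changing the sign of $\phi$ and relabeling within each end gives the stated order. Then $F_1=h\delta+\alpha\beta$ and $F=F_2=h\delta$. Scale so that $h\delta=r_k$, which makes $\mathcal E(\phi)=\tau_k$.

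Work in the reduced tree. Let $\phi_v$ be the value of the minimizing extension at the common base $v$ of $A_1$ and $A_2$. If $\alpha>0$, small changes of $\phi_1,\phi_2$ preserve the order, so $h\delta/\mathcal E$ is stationary in both. Since $\partial\mathcal E/\partial\phi_i=2(\phi_i-\phi_v)/\rho_i$ for $i=1,2$, we get

$$\phi_v-\phi_1=\frac{\tau_k\rho_1}{2h},\qquad\phi_v-\phi_2=\frac{\tau_k\rho_2}{2\delta}>0.\tag{11}$$

Subtracting gives $\alpha h\le\tau_k\rho_1/2$, which is trivial if $\alpha=0$. The other end is symmetric.

(ii) By (11), $(\phi_v-\phi_1)^2\ge(\phi_v-\phi_2)^2$, and this also holds if $\alpha=0$. Keep all six node values of the reduced tree. Replace $A_1$ by the branch of largest resistance in $A_1\cup A_2$, and $A_2$ by the remaining branches. The conductance $1/\rho_1$ does not increase and $1/\rho_1+1/\rho_2$ is unchanged, so the energy does not increase. Do the same at the other end. We may therefore compute $\lambda_k$ on the quartet with resistances $(a,b,c,d)$, now without any ordering of the potential.

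For linearly independent contrasts $u,w$, Euclidean geometry in the inner product $q$ gives

$$\max_\phi\frac{\phi(u)\phi(w)}{\mathcal E(\phi)}=\frac{q(u,w)+\sqrt{q(u)q(w)}}2.\tag{12}$$

Up to scaling and additive constants, the unique maximizer is $\phi=q\big(u/\sqrt{q(u)}+w/\sqrt{q(w)},\,\cdot\,\big)$.

Apply this in the reduced tree with $u=e_3-e_1$ and $w=e_4-e_2$. The maximum of $F_1/\mathcal E$ is $(r_k+PQ)/2$, which bounds $\lambda_k$ from above. At its maximizer,

$$F_2-F_1=(\phi_2-\phi_1)(\phi_3-\phi_4)=\Big(\frac aP-\frac bQ\Big)\Big(\frac cP-\frac dQ\Big).$$

So if (4) holds, $\lambda_k=(r_k+PQ)/2$. Exchanging $c$ and $d$ exchanges the roles of $F_1$ and $F_2$.

Suppose (4) fails for both labelings. If $F_1<F_2$ at a maximizer of $F/\mathcal E$, that potential is a local maximizer of the Rayleigh quotient $F_1/\mathcal E$, hence a global one. This would imply (4). Similarly $F_2<F_1$ is impossible. Thus $F_1=F_2$, which means $\phi_1=\phi_2$ or $\phi_3=\phi_4$.

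On potentials with $\phi_3=\phi_4$, the energy is that of a three-terminal star with resistances $a$, $b$ and $r_k+c\|d$. By (12), the maximum of $F/\mathcal E$ on these potentials is $(r_k+\eta(a,b,c\|d))/2$. The other case is symmetric, and (5) follows. ∎

The next lemma holds on any tree, in particular on reduced trees.

*Lemma 2:* Let $0\preceq G\preceq\tau q$ and let $x$ be a contrast. There is a potential $\phi$ with $\mathcal E(\phi)\le\tau$ and $\phi(x)\ge0$ such that

$$G(x,y)=\phi(x)\phi(y)\ \text{ for all }y,\qquad G(u,w)\le\phi(u)\phi(w)\ \text{ whenever }u+w=x.$$

*Proof:* Put $\phi(y)=G(x,y)/\sqrt{G(x)}$, or $\phi=0$ if $G(x)=0$. By Cauchy–Schwarz, $\phi(y)^2\le G(y)\le\tau q(y)$, so $\mathcal E(\phi)\le\tau$. If $u+w=x$, then

$$G(u,w)=G(u,x)-G(u)\le\phi(u)\phi(x)-\phi(u)^2=\phi(u)\phi(w).\qquad∎$$

### The Cost of an Incorrect Merge

Call a nonempty set $A\subset R$ **aligned** if it is the union of the sets $R(j)$ over some, but not all, children $j$ of a branch node. This node is unique, and we call it the base $v(A)$. Singletons are aligned. An aligned set is a bundle at its base, and it is nested with or disjoint from every $R(k)$.

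*Lemma 3:* Let $A$ and $B$ be disjoint aligned sets.

(i) If $v(A)=v(B)$, then $q\in\mathcal C(A,B)$, and $A\cup B$ is aligned or equals $R$.

(ii) If $v(A)\ne v(B)$, then $\mathrm{cond}(p,q)\ge K$ for every $p\in\mathcal C(A,B)$.

*Proof:* (i) Let $v$ be the common base. For $p=q$, both sides of (7) equal the total variance of the links shared by the paths from $v$ to $i$ and to $j$. If $A\cup B\neq R(v)$, it is aligned with base $v$. Otherwise it equals $R$ or is aligned with base $f(v)$.

(ii) Let $\tau^*=\min_k\tau_k=1-1/K$. Suppose the claim fails. After rescaling $p$, the form $G=q-p$ satisfies $0\preceq G\preceq\tau q$ for some $\tau<\tau^*$.

*Reduction to a path.* Let $v_1=v(A),v_2,\dots,v_m=v(B)$ be the path between the bases, so $m\ge2$. Let $\ell_i$ be the variance of the link $v_iv_{i+1}$. The path enters neither bundle: if $v(B)$ lay in a branch belonging to $A$, then $B\subset A$, and symmetrically.

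Let $C_i$ be the bundle of all branches at $v_i$ other than those along the path and those in $A$ or $B$. It is nonempty, because every branch node has degree at least three and an aligned set leaves at least two other branches at its base. Write $\mu_i=\mu_{C_i}$.

Restrict all forms to the contrasts spanned by $\mu_A,\mu_1,\dots,\mu_m,\mu_B$. By (9), $q$ becomes the form of the reduced tree, which is the path with one terminal attached for each bundle. Averaging (7) over independently chosen terminals gives

$$p(\mu_i-\mu_A,\,\mu_j-\mu_B)\ge0,\qquad p(\mu_B-\mu_A,\,\mu_j-\mu_i)=0.\tag{13}$$

Since $q(\mu_B-\mu_A,\mu_{i+1}-\mu_i)=\ell_i$, it follows that

$$G(\mu_B-\mu_A,\,\mu_{i+1}-\mu_i)=\ell_i,\qquad1\le i<m.\tag{14}$$

*The case $m=2$.* Here $q(\mu_2-\mu_A,\mu_B-\mu_1)=\ell_1$, so (13) gives $G(\mu_2-\mu_A,\mu_B-\mu_1)\ge\ell_1$. In this inequality and in (14), the two arguments sum to $x=\mu_B+\mu_2-\mu_A-\mu_1$. Lemma 2 therefore gives a potential of energy at most $\tau$ with $F\ge\ell_1$ for the quartet $(A,C_1,C_2,B)$. This contradicts (10).

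*The case $m\ge3$.* Apply Lemma 2 with $x=\mu_B-\mu_A$. Denote the values of the resulting potential on the bundles by $\phi_A,\phi_1,\dots,\phi_m,\phi_B$. Add a constant so that $\phi_A=0$, and put $h=\phi_B\ge0$. By (14),

$$h(\phi_{i+1}-\phi_i)=\ell_i.\tag{15}$$

Thus $h>0$ and $\phi_1<\dots<\phi_m$. We claim that

$$0<\phi_2\qquad\text{and}\qquad\phi_{m-1}<h.\tag{16}$$

Let $Z$ be the branch at $v_1$ containing $v_2$, and put $\nu=\mu_Z$. Then $\nu$ is a convex combination of $\mu_2,\dots,\mu_m,\mu_B$. For $j\ge2$ we have $q(\mu_1-\mu_A,\mu_j-\mu_B)=0$, since the two flows use disjoint links. Hence (13) gives $G(\mu_1-\mu_A,\nu-\mu_B)\le0$, and so

$$G(\mu_1-\mu_A,\,\nu-\mu_A)\le G(\mu_1-\mu_A,\,\mu_B-\mu_A)=h\phi_1=h\phi_2-\ell_1.$$

As $G\succeq0$, we obtain

$$G(\nu-\mu_A,\,\nu-\mu_1)=G(\nu-\mu_A)-G(\nu-\mu_A,\,\mu_1-\mu_A)\ge\ell_1-h\phi_2.$$

Suppose $\phi_2\le0$. Apply Lemma 2 in the reduced tree with the three bundles $A,C_1,Z$, taking $x=2\nu-\mu_A-\mu_1$. It gives a potential $\psi$ of energy at most $\tau$ with

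$$(\psi_Z-\psi_A)(\psi_Z-\psi_{C_1})\ge\ell_1.$$

Since $\psi$ is constant on $Z$, this product is $F(\psi)$ for a quartet at the link $v_1v_2$. That contradicts (10), so $\phi_2>0$. Reversing the path proves the other half of (16).

*Cutting the potential into layers.* Define the levels

$$t_1=0,\qquad t_i=\phi_i\quad(2\le i\le m-1),\qquad t_m=h.$$

They are increasing by (16). For $1\le i<m$, let $\phi^{(i)}$ be $\phi$ truncated to $[t_i,t_{i+1}]$, except that $\phi^{(1)}$ is not truncated from below and $\phi^{(m-1)}$ is not truncated from above.

Apply the same truncations to the minimizing extension of $\phi$. Across each link, the increments of the layers have a common sign and sum to the increment of $\phi$. Consequently

$$\mathcal E(\phi)\ge\sum_{i=1}^{m-1}\mathcal E(\phi^{(i)}).\tag{17}$$

At the link $v_iv_{i+1}$, take the quartet

$$\big(A\cup C_1\cup\dots\cup C_{i-1},\ \ C_i,\ \ C_{i+1},\ \ C_{i+2}\cup\dots\cup C_m\cup B\big).$$

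By (16), $\phi^{(i)}$ is constant on each of these four bundles, with values

$$\begin{cases}(0,\ \phi_1,\ \phi_2,\ \phi_2),&i=1,\\(\phi_i,\ \phi_i,\ \phi_{i+1},\ \phi_{i+1}),&1<i<m-1,\\(\phi_{m-1},\ \phi_{m-1},\ \phi_m,\ h),&i=m-1.\end{cases}$$

In each case, using (15),

$$F(\phi^{(i)})=(t_{i+1}-t_i)(\phi_{i+1}-\phi_i)=(t_{i+1}-t_i)\,\ell_i/h.$$

Now (10) and (17) give

$$\tau\ge\mathcal E(\phi)\ge\tau^*\sum_{i=1}^{m-1}\frac{t_{i+1}-t_i}{h}=\tau^*,$$

a contradiction. ∎

We also need a combinatorial observation:

(∗) *A binary tree whose receiver sets, other than $R$, are all aligned omits no link of $\mathcal T$.*

To see this, fix $k\in W$ and take the lowest node of the binary tree whose receiver set contains $R(k)$. The receiver sets of its two children meet $R(k)$, and neither contains it. Being aligned, both are contained in $R(k)$. Their union is therefore $R(k)$.

### Proof of Theorem 1

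(i) Let $q'$ be a form on a tree $\mathcal T'$ that omits link $k$. Some binary refinement of $\mathcal T'$ also omits it. Indeed, a refinement can create the set $R(k)$ only if it is the union of the receiver sets of at least two, but not all, children of a node of $\mathcal T'$. In that case, begin refining by pairing a child inside $R(k)$ with one outside.

Give the added links variance zero. Then $q'\in\mathcal C(A,B)$ for the receiver sets $A,B$ of each sibling pair in the refinement. Suppose $\mathrm{cond}(q,q')<K$. Working upwards from the singletons, Lemma 3 shows that each sibling pair has a common base, and that its union is aligned or equals $R$. By (∗), the refinement does not omit link $k$, a contradiction.

(ii) Take the quartet and potential of Lemma 1(i), and write $\tau=\tau_k$. On the reduced tree,

$$\bar q(x)-\phi(x)^2=\alpha\beta(x_1+x_4)^2+\sum_{i=1}^4\rho_i'x_i^2,\tag{18}$$

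where

$$\rho_1'=\rho_1-\alpha h,\qquad\rho_2'=\rho_2+\alpha\delta,\qquad\rho_3'=\rho_3+\beta\delta,\qquad\rho_4'=\rho_4-\beta h.$$

A quadratic form on contrasts is determined by its values at the vectors $e_i-e_j$, and (18) holds at all six by substituting $r_k=h\delta$. Lemma 1(i) gives $\rho_i'>(1-\tau)\rho_i$ for each $i$.

The right side of (18) is the form of a four-terminal tree whose central link has variance $\alpha\beta\ge0$ and separates $\{1,4\}$ from $\{2,3\}$. Replace its $i$th terminal link by a link of variance $\rho_i'-(1-\tau)\rho_i$, followed by a copy of the bundle $A_i$ with all variances multiplied by $1-\tau$. Suppress nodes of degree two, and contract the central link if $\alpha\beta=0$.

The result is a delay-variance tree. None of its links separates $A_1\cup A_2$ from $A_3\cup A_4$, so it omits link $k$. Its four new branches have resistances $\rho_i'$ and the original exit distributions $\mu_{A_i}$. By (9), its form is

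$$q'(x)=\bar q(\bar x)-\phi(\bar x)^2+(1-\tau)\sum_iq(z_i).$$

Since $0\le\phi(\bar x)^2\le\tau\bar q(\bar x)$, we have $(1-\tau)q\preceq q'\preceq q$. Finally, $1-\tau=1/K_k$. ∎

### Proof of Theorem 2

(i) Suppose the current blocks are aligned, as they are initially. We first show that two of them share a base. Choose a block $A$ whose base $v$ has maximal depth, and a block $B$ meeting $R(v)\setminus A$. Both bases are ancestors of a common receiver. The base of $B$ is not strictly below $v$, by the choice of $A$. It is not strictly above $v$, since then $B\supset R(v)\supset A$. Hence $v(B)=v$.

By Lemma 3(i), this pair has score at most $\kappa$. By Lemma 3(ii) and (3), every pair with different bases has score at least $K/\kappa>\kappa$. The algorithm therefore merges a pair with a common base, and the new block is aligned or equals $R$. Induction and (∗) finish the proof.

(ii) Suppose an internal link of $\widehat{\mathcal T}$ is not a link of $\mathcal T$. By (i), $q$ is admissible in its pruning problem, so the minimum is at most $\kappa\le\gamma$. If instead it is a link of $\mathcal T$, every admissible $p$ is the form of a tree omitting it. Theorem 1(i) and (3) then give $\mathrm{cond}(\widehat s,p)\ge K/\kappa>\gamma$. Exactly the spurious links are contracted. ∎

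### Proof of Theorem 3

If $\mathrm{cond}(\widehat s,s)<\gamma/\kappa$, then $\widehat\kappa=\mathrm{cond}(\widehat s,q)$ satisfies $\widehat\kappa<\gamma$ and $\widehat\kappa\gamma<K$. Theorem 2 then applies. Part (i) follows because $\widehat s\to s$ almost surely by the ergodic theorem.

For (ii), use coordinates in which $s$ is the identity. Then $(n-1)\widehat s$ is distributed as $Y^TY$, where $Y$ is an $(n-1)\times N$ matrix of independent standard Gaussians. By [7, Th. II.13], with probability at least $1-2e^{-t^2/2}$ all singular values of $Y$ are within $\sqrt N+t$ of $\sqrt{n-1}$. For $0<t<\varepsilon\sqrt{n-1}-\sqrt N$, this event implies

$$\mathrm{cond}(\widehat s,s)<\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^2=\frac\gamma\kappa.$$

Let $t$ increase to its upper limit. ∎

### Proof of Theorem 4

(i) Every branch has resistance less than $2r_{\max}$. This follows by induction, since a branch is either a single link or a link in series with at least two parallel branches. By Lemma 1(ii), $\omega_k\le PQ<r_k+4r_{\max}$. Hence

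$$K_k=1+\frac{2r_k}{\omega_k-r_k}>1+\frac{r_{\min}}{2r_{\max}}.$$

For sharpness, use the tree at the end of Section V with variance $r_{\min}$ on the central link and $r_{\max}$ elsewhere. The four adjoining branches have resistance $(2-2^{-g})r_{\max}$. The central link has $K_k=1+r_{\min}/((2-2^{-g})r_{\max})$, which tends to the stated bound.

(ii) The choice $\widehat r=r$ is admissible. Every admissible choice satisfies $q/\gamma\preceq\widehat q\preceq\gamma q$, so

$$|\widehat q(u,w)-q(u,w)|\le(\gamma-1)\sqrt{q(u)q(w)}.$$

For an internal link, take a quartet at it and put $u=\mu_{A_3}-\mu_{A_1}$, $w=\mu_{A_4}-\mu_{A_2}$. For a link at a terminal $i$, divide the other branches at its other end into bundles $A_1,A_2$, and put $u=e_i-\mu_{A_1}$, $w=e_i-\mu_{A_2}$.

In both cases the two flows share only the link $k$ in question, where each carries one unit in the same direction. Thus $q(u,w)=r_k$ and $\widehat q(u,w)=\widehat r_k$. By the resistance bound in (i), $q(u)$ and $q(w)$ are at most $5r_{\max}$. ∎

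### Proof of Theorem 5

Take $\mathcal T'$ and $q'$ from Theorem 1(ii). Multiply the variances on $\mathcal T'$ by $\kappa$ to obtain $r'$, whose form is $\kappa q'$. Choose coordinates in which

$$q=\sum_i y_i^2,\qquad q'=\sum_i\sigma_iy_i^2,\qquad1/K_k\le\sigma_i\le1.$$

Define $s=\sum_i\max\{1,\kappa\sigma_i\}y_i^2$. Since $\kappa\kappa'\sigma_i\ge1$,

$$q\preceq s\preceq\kappa q,\qquad\kappa q'\preceq s\preceq\kappa'(\kappa q').\tag{19}$$

Identify contrasts with $\mathbb R^R$ by dropping the root coordinate, and let $S$ be the matrix of $s$. Let $X$ be any bounded centered random vector with covariance $S$. We realize $X$ on each tree.

On $\mathcal T$, put $M_{ji}=\sqrt{r_j}\,\mathbf 1\{i\in R(j)\}$. The matrix of $q$ is $\Sigma=M^TM$, and $\Pi=M\Sigma^{-1}M^T$ is an orthogonal projection. Let $\xi$ be a vector of independent uniform signs, independent of $X$, and set

$$Y=M\Sigma^{-1}X+(I-\Pi)\xi,\qquad D_j=\sqrt{r_j}\,Y_j.$$

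The end-to-end delay vector is $M^TY=X$. By (19),

$$I\preceq\mathrm{Cov}(Y)=M\Sigma^{-1}S\Sigma^{-1}M^T+I-\Pi\preceq\kappa I,$$

which is (1). The same construction on $(\mathcal T',r')$ gives $\kappa'$-dependent delays. If $\kappa'=1$, then $s=\kappa q'$, and we may instead generate $X$ from independent bounded centered delays on $(\mathcal T',r')$.

It remains to make the delays nonnegative. In either tree, the path to a receiver $i$ has $n_i\le N$ links. Add $(N+1-n_i)t$ to the link ending at $i$, and $t$ to each link not ending at a receiver. Every end-to-end delay increases by $Nt$ in both trees. For large $t$, all link delays are nonnegative. ∎

### Proof of Theorem 6

Take a path of $g$ links from the root, and attach one receiver to each of its $g-1$ intermediate nodes. Give its last node two children, each with two receivers. Let $i,j$ be two of these four receivers that are not siblings.

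Put $D_k=\xi_k+w_k\zeta$, where $\zeta$ and the $\xi_k$ are independent exponential variables of unit variance. Let $w_k=g^{-3/4}$ on the path, $w_k=g^{-1/4}$ on the links ending at $i$ and $j$, and $w_k=0$ elsewhere. The link covariance matrix is $I+ww^T$ with $|w|^2=3/\sqrt g$, so the delays are $(1+3/\sqrt g)$-dependent.

Direct calculation gives

$$\mathrm{Cov}(X_i,X_j)=g+(g^{1/4}+g^{-1/4})^2=g+\sqrt g+2+g^{-1/2}.$$

Any other pair shares at most $g+1$ links and contains at most one of $i,j$. Its covariance is therefore at most

$$g+1+g^{1/4}(g^{1/4}+g^{-1/4})=g+\sqrt g+2.\qquad∎$$
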